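\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{Optimal Inference for Welfare Gains\\ under Monotone Instruments without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how precisely the welfare gain from a change of policy can be bounded when the researcher has a scalar instrument or monotone instrument, discrete covariates, and no smoothness assumption. At each distribution of the data, I characterize the accuracy of the best valid confidence bound designed with knowledge of that distribution. I then construct one confidence interval that has no tuning parameter and is valid in finite samples for all policy comparisons at once. If the bounding regressions have $k$ monotone pieces, it matches the best distribution-specific bound based on order $n/(k\log n)$ observations, up to a remainder of order $\sqrt{k\log n/n}$. A matching lower bound shows that the resulting factor $\sqrt{k\log n}$ in accuracy cannot be improved. The guarantee extends to every distribution through an approximation term. It cannot be extended to continuous covariates or to two monotone instruments.
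\end{abstract}

\section{Introduction}

A policymaker who considers replacing one treatment rule by another wants to know how much the population will gain. When treatment is self-selected, the data only bound this gain. Byambadalai (2022) derives such bounds under instrumental variable (IV), monotone instrumental variable (MIV) and monotone treatment response (MTR) assumptions. That paper gives confidence intervals when there is no instrument, or when the instrument is binary and its binding value is known. In its job training application, however, the only bounds that exclude zero use pre-program earnings as a monotone instrument, and these are reported without confidence intervals.

An MIV bound averages the running maximum of a regression function. Depending on the shape of that function, the bound can behave like a sample mean, like the height of a peak, or like a combination of the two. The researcher does not know which case applies. Nor does the MIV assumption supply the smoothness that would justify a bandwidth. I ask how large a welfare gain can be certified from the identifying assumption alone, and whether one procedure can come close to this limit at every distribution.

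The benchmark is an oracle who knows the distribution $P$ of the data and designs a confidence bound to be as tight as possible at $P$. Its only constraint is to remain valid throughout the model. Theorem \ref{t:oracle} shows that the oracle's accuracy is governed by $\omega(n^{-1/2})$, where $\omega(\varepsilon)$ is the fall in the sharp lower bound when the identifying inequalities may be violated by $\varepsilon$ in root mean square.

The main result, Theorem \ref{t:main}, gives an explicit confidence interval whose accuracy is governed by $\omega(\sqrt{k\log n/n})$. Here $k$ is the unknown number of pieces on which the bounding regressions are monotone and the policies are constant. The instrument may have any distribution, and the regressions need not be continuous. The policies may depend on the instrument and may be chosen after seeing the data. Theorem \ref{t:price} shows that the loss relative to the oracle has the smallest possible order.

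Projecting a confidence ball for the regressions would not give this result. Monotone functions can in general be estimated only at the rate $n^{-1/3}$, which would lead to $\omega(n^{-1/3})$. Instead I show that the weight which the oracle puts on the moment inequalities is monotone wherever the regression is monotone. All monotone weights can be tested together at a cost of one logarithm, so the oracle's test can be carried out without learning which test it is.

The characterization also shows what an informative monotone instrument costs. For policies based on covariates, and regressions without flat parts, root-$n$ inference is possible if and only if the instrument leaves the worst-case bound unchanged. At an ordinary interior peak the best rate is $n^{-2/5}$, however smooth the true regression is.

\subsection{Related Literature}

The identifying assumptions are due to Manski (1990, 1997) and Manski and Pepper (2000). Kasy (2016) studies the ranking of policies under partial identification, and Laff\'ers (2019) computes MIV bounds by linear programming. Manski and Pepper (2009) discuss the finite-sample bias of estimated MIV bounds. A common practice is to bin the instrument and apply the bootstrap correction of Kreider and Pepper (2007).

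Chernozhukov, Lee and Rosen (2013) conduct inference on intersection bounds using regression estimates whose bias is negligible. For covariate averages of such bounds, Semenova (2023), Levis et al.\ (2023) and Whitehouse et al.\ (2025) obtain root-$n$ inference with finitely many intersections under margin conditions. Ji, Lei and Spector (2023) use estimated dual variables, which in randomized experiments remain valid when they are poorly estimated. These results do not compare a procedure with the best valid one at distributions where root-$n$ inference fails.

My confidence region inverts weighted moment inequalities, as in Andrews and Shi (2013), Armstrong and Chan (2016) and Chetverikov (2018). The last two papers establish adaptivity over smoothness classes. Armstrong (2015) finds the rate $n^{-2/5}$ at quadratic contact points in models with a finite-dimensional parameter. D\"umbgen (2003) inverts multiscale tests to obtain bands for a monotone regression. Here the parameter is a pair of partially identified monotone functions, and optimality is required at each distribution.

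The closest optimality result is that of Cai, Low and Xia (2013). They attain a function-by-function benchmark, up to a constant, for the value of a monotone or convex regression at a point. That parameter is point identified. I take from Donoho (1994), Cai and Low (2004) and Armstrong and Koles\'ar (2018) the use of a modulus of continuity and its supporting hyperplane. The new step is Lemma \ref{l:shape}, which places all of these hyperplanes in a class of logarithmic complexity. The proofs also use dyadic blocking familiar from isotonic regression (see Zhang, 2002), sparse mixtures as in Ingster and Suslina (2003), and a resampling argument as in Barber (2020).

Section 2 describes the model and Section 3 gives the identified region. Section 4 contains the main results, Section 5 applies them, and Section 6 concludes. Proofs are in the Appendix.

\begin{notation}
I write $|\cdot|$ for the Euclidean norm, $\|f\|^2=E|f|^2$, and $E_n$ for the sample mean. Positive parts of vectors are taken by coordinate, and $\clip(y;a,b)=\min\{\max\{y,a\},b\}$. ``Monotone'' means either nondecreasing or nonincreasing. Numbers $0<\alpha<\gamma<1$ are fixed and $n\ge2$. Positive constants $c,C$ depend only on $(\alpha,\gamma)$ and may change between occurrences. Constants in $O(\cdot)$ and $\asymp$ may also depend on a fixed distribution and fixed policies.
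\end{notation}

\section{Setup}

The data are $n$ independent draws of $W=(Y,D,X,Z)$ from $P$. The treatment $D$ is binary and $Y=DY_1+(1-D)Y_0$, with potential outcomes scaled to lie in $[0,1]$. The covariate $X$ takes values in $\{1,\dots,J\}$, and the instrument $Z$ is real. Put $T=(X,Z)$ and $\T=\{1,\dots,J\}\times\mathbb R$. A \emph{piece} is a set $\{x\}\times I$, where $I$ is an interval or a point.

For policies $\delta,\delta^*:\T\to\{0,1\}$, let $\theta=\delta-\delta^*$. The welfare gain is
\[
E[\theta(T)(Y_1-Y_0)].
\]
I consider every $\theta$ that is constant on the members of some finite partition of $\T$ into pieces. Let $r(\theta)$ be the smallest number of pieces with $\theta\ne0$ in such a partition. This covers all policies based on $X$, as well as policies with covariate-specific cutoffs in $Z$.

\begin{assumption}[Response]\label{a:resp}
Either no further restriction links $Y_1$ and $Y_0$ (worst case), or $Y_1\ge Y_0$ a.s.\ (MTR).
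\end{assumption}

Each $Y_d$ then lies in an observed interval $[Y_{L,d},Y_{U,d}]$. In the worst case,
\[
Y_{L,1}=YD,\quad Y_{U,1}=YD+1-D,\quad Y_{L,0}=Y(1-D),\quad Y_{U,0}=Y(1-D)+D.
\]
Under MTR, $Y_{L,1}$ and $Y_{U,0}$ are both replaced by $Y$. The \emph{bounding regressions} are $l_d(T)=E[Y_{L,d}|T]$ and $u_d(T)=E[Y_{U,d}|T]$.

\begin{assumption}[Instrument]\label{a:inst}
For $d=0,1$, $E[Y_d|T]=\mu_d(T)$ a.s., where $\mu_d:\T\to[0,1]$ is constant in $z$ (IV) or nondecreasing in $z$ (MIV).
\end{assumption}

These assumptions define four models. Unless a result says otherwise, it holds in each of them. Let $\M$ be the convex set of pairs $\mu=(\mu_1,\mu_0)$ allowed by Assumption \ref{a:inst}. Under MTR, $\M$ also imposes $\mu_0\le\mu_1$ everywhere. This loses nothing, since $\mu_0$ can be replaced by $\min\{\mu_0,\mu_1\}$.

\section{Identification}

\subsection{Sharp identified region}

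Define the moment functions and their violations by
\begin{align*}
m(W,\mu)&=\big(Y_{L,1}-\mu_1(T),\ \mu_1(T)-Y_{U,1},\ Y_{L,0}-\mu_0(T),\ \mu_0(T)-Y_{U,0}\big),\\
e(\mu)&=\big(E[m(W,\mu)|T]\big)_+=\big(l_1-\mu_1,\ \mu_1-u_1,\ l_0-\mu_0,\ \mu_0-u_0\big)_+ .
\end{align*}
Call $\mu\in\M$ \emph{compatible} with $P$ if $e(\mu)=0$ a.s. Let $\mathcal P$ be the set of distributions that have a compatible $\mu$, and put $\beta(\mu)=E[\theta(\mu_1-\mu_0)]$.

\begin{theorem}[Identified region]\label{t:id}
A distribution $P$ is consistent with the model if and only if $P\in\mathcal P$. The sharp identified region of the welfare gain is then $[\beta_l,\beta_u]$, where $\beta_l$ and $\beta_u$ are the minimum and maximum of $\beta(\mu)$ over compatible $\mu$.
\end{theorem}

I display the arguments $P$ or $\theta$ of these quantities when needed. If the policies depend only on $X$, the extreme $\mu_d$ are the envelopes of Manski (1990) and Manski and Pepper (2000), averaged over the law of $Z$ given $X$. If the policies depend on $Z$, monotonicity links those who gain treatment to those who lose it, and pointwise envelopes need not be sharp. Since $\beta_u(\theta)=-\beta_l(-\theta)$, I state accuracy results only for $\beta_l$.

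\subsection{Sensitivity of the lower bound}

For $P\in\mathcal P$ and $\varepsilon\ge0$, define
\[
\omega(\varepsilon)=\beta_l-\min\{\beta(\mu):\mu\in\M,\ \|e(\mu)\|\le\varepsilon\}.
\]

\begin{lemma}\label{l:omega}
The minimum is attained. The function $\omega$ is nondecreasing and concave, and $\omega(\varepsilon)\to\omega(0)=0$ as $\varepsilon\to0$.
\end{lemma}

\section{Inference}

\subsection{The best bound at a given distribution}

A possibly randomized statistic $L$ is a \emph{valid} lower confidence bound if
\[
Q^n\{L\le\beta_l(Q)\}\ge1-\alpha\qquad\text{for every }Q\in\mathcal P.
\]
Because $\beta_l$ is attained, this is the same as covering the true welfare gain whenever the model holds. I measure accuracy by the $\gamma$-quantile of excess length:
\[
q_n(L;P)=\inf\big\{t\ge0:P^n\{L\ge\beta_l(P)-t\}\ge\gamma\big\},\qquad
q_n^*(P)=\inf_{L\text{ valid}}q_n(L;P).
\]
The second infimum is taken separately for each $P$ and $\theta$. Thus $q_n^*(P)$ is the accuracy of the oracle.

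\begin{assumption}[Nondegeneracy]\label{a:var}
For some $v>0$, the conditional covariance matrix of $V=(YD,\,(1-Y)D,\,Y(1-D))$ given $T$ has smallest eigenvalue at least $v$ a.s.
\end{assumption}

With a binary outcome, this holds if the four values of $(Y,D)$ have conditional probability at least $4v$. The assumption is used only to bound the oracle's excess length from below. It is never needed for coverage.

\begin{theorem}[Oracle accuracy]\label{t:oracle}
For every $P\in\mathcal P$,
\[
q_n^*(P)\le\omega\big(C\sqrt{J/n}\big)+C\sqrt{J/n}.
\]
Under Assumption \ref{a:var}, also $q_n^*(P)\ge\omega(cv/\sqrt n)$.
\end{theorem}

By concavity, for fixed $J$ and $v$, the quantities $q_n^*(P)+n^{-1/2}$ and $\omega(n^{-1/2})+n^{-1/2}$ have the same order, uniformly in $P$ and $\theta$.

\subsection{One confidence interval for all distributions and policies}

Sort the observations by $X$ and then by $Z$, breaking ties by the original index. Let $\mathcal G_n$ be the set of vectors $g\in[0,\infty)^n$ that are monotone on a block of consecutive indices and zero elsewhere. Put
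\begin{align*}
c_n&=\sqrt{2\log(32n^2/\alpha)},\\
\widehat\M&=\Big\{\mu\in\M:\ \sum_{i=1}^n g_i\,m_j(W_i,\mu)\le c_n|g|\ \text{ for all }g\in\mathcal G_n,\ j=1,\dots,4\Big\}.
\end{align*}
The confidence interval is $[\widehat L(\theta),\widehat U(\theta)]$, where
\begin{equation}\label{e:L}
\widehat L(\theta)=\inf_{\mu\in\widehat\M}E_n[\theta(\mu_1-\mu_0)]-2c_n\sqrt{r(\theta)/n},
\qquad \widehat U(\theta)=-\widehat L(-\theta).
\end{equation}
If $\widehat\M$ is empty, the infimum is $+\infty$ and the model is rejected.

Problem \eqref{e:L} is a convex program in the $2n$ values $\mu_d(T_i)$. For a given moment, starting index and direction, the constraints say that the positive part of a monotone least squares fit to the residuals has norm at most $c_n$. Membership in $\widehat\M$ can therefore be checked with $8n$ isotonic regressions.

The accuracy of the interval depends on the following measure of complexity:
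\begin{equation}\label{e:rho}
\rho_n^2=\inf\Big\{k\log n+n\sum_{d=0,1}\big(\|l_d-\tilde l_d\|^2+\|u_d-\tilde u_d\|^2\big)\Big\}.
\end{equation}
The infimum is over $k$, over partitions of $\T$ into $k$ pieces on which $\theta$ is constant, and over functions $0\le\tilde l_d\le\tilde u_d\le1$ that are monotone on each piece. Under MTR, I also require $\tilde u_0=\tilde l_1$. If the bounding regressions are themselves monotone on $k$ such pieces, then $\rho_n^2\le k\log n$. The procedure does not use $k$ or $\rho_n$.

\begin{theorem}[Main result]\label{t:main}
The following hold for every $n\ge2$ and every $P\in\mathcal P$.
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha$,
$[\beta_l(\theta),\beta_u(\theta)]\subset[\widehat L(\theta),\widehat U(\theta)]$ for all $\theta$ simultaneously.
\item[(ii)] For each $\theta$,
\[
q_n(\widehat L;P)\le\omega\big(C\rho_n/\sqrt n\big)+C\rho_n/\sqrt n .
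\]
For fixed $P$ and $\theta$, the right side tends to zero.
\item[(iii)] Under Assumption \ref{a:var},
\[
q_n(\widehat L;P)\le\frac{C\rho_n}{v}\big(q_n^*(P)+n^{-1/2}\big).
\]
Moreover, $q_n(\widehat L;P)\le q_{n'}^*(P)+C\rho_n/\sqrt n$ for every integer $2\le n'\le cv^2n/\rho_n^2$.
\end{enumerate}
\end{theorem}

The next result shows that no other procedure improves the factor $\rho_n$ in (iii).

\begin{theorem}[The loss is unavoidable]\label{t:price}
Let $J=1$ and $\theta\equiv1$. Let $n\ge C$ and $1\le k\le n^{1/3}$. For every valid $L$ there is a $P\in\mathcal P$ such that
\[
q_n(L;P)\ge c\sqrt{k\log n}\,\big(q_n^*(P)+n^{-1/2}\big).
\]
This $P$ satisfies Assumption \ref{a:var} with $v=1/32$, and its bounding regressions are constant on at most $2k+1$ pieces.
\end{theorem}

\subsection{Continuous covariates and vector instruments}

The setup restricts the covariate to be discrete and the instrument to be scalar. Neither restriction can simply be dropped. In the next theorem, validity refers to the correspondingly enlarged model. The sharp lower bound without an instrument is
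\[
\beta_l^0=E\big[\theta_+(Y_{L,1}-Y_{U,0})-(-\theta)_+(Y_{U,1}-Y_{L,0})\big].
\]

\begin{theorem}[Limits]\label{t:limits}
\mbox{}
\begin{enumerate}
\item[(i)] Let $X$ range over $\mathbb R^{d_x}$ and let the policies be measurable. If $X$ has no atoms under $P$, then every valid $L$ satisfies $P^n\{L\le\beta_l^0(P)\}\ge1-\alpha$ for every $n$.
\item[(ii)] Consider the worst-case MIV model with $J=1$, $\theta\equiv1$, and $Z\in\mathbb R^2$ ordered by coordinate. For $n\ge C$ and every valid $L$, there is a $P\in\mathcal P$ such that
\[
q_n^*(P)\le Cn^{-1/2}\qquad\text{and}\qquad q_n(L;P)\ge cn^{-3/7}.
\]
This $P$ satisfies Assumption \ref{a:var} with $v=1/32$, and its bounding regressions are monotone in each coordinate.
\end{enumerate}
\end{theorem}

Part (i) says that with a continuous covariate, an instrument is useless for inference unless something more is assumed. It is related to the impossibility results of Robins and Ritov (1997) and Shah and Peters (2020). Part (ii) says that with two monotone instruments, the loss from not knowing $P$ is a power of $n$ even for the simplest shapes.

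\section{Applications}

\subsection{Choosing a policy}

Simultaneous coverage lets the policymaker select a policy and report its gain from the same sample. Fix a status quo $\delta^*$ and a class $\mathcal D$ of alternatives. Let $\hat\delta$ maximize $\widehat L(\delta-\delta^*)$ over $\mathcal D$, to within $1/n$.

\begin{corollary}[Policy choice]\label{c:policy}
Let $P\in\mathcal P$ and $\delta\in\mathcal D$, and evaluate $\omega$ and $\rho_n$ at $\theta=\delta-\delta^*$. With probability at least $\gamma-\alpha$,
\[
\beta_l(\hat\delta-\delta^*)\ \ge\ \widehat L(\hat\delta-\delta^*)\ \ge\ \beta_l(\delta-\delta^*)-\omega\big(C\rho_n/\sqrt n\big)-C\rho_n/\sqrt n .
\]
\end{corollary}

The size of $\mathcal D$ does not enter this bound.

\subsection{Rates of convergence}

\begin{corollary}[Monotone and single-peaked regressions]\label{c:rates}
Fix $P\in\mathcal P$ in an MIV model.
\begin{enumerate}
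\item[(i)] If all bounding regressions are nondecreasing in $z$, then for every $\theta$ we have $\omega(\varepsilon)\le\sqrt2\,\varepsilon$ and $q_n(\widehat L;P)=O(\sqrt{\log n/n})$.
\item[(ii)] Consider the worst case with $J=1$, $\theta\equiv1$, $Z$ uniform on $[0,1]$, and Assumption \ref{a:var}. Suppose that all bounding regressions have finitely many monotone pieces and that $u_0$ is nondecreasing. Suppose also that $l_1$ rises to a peak at $z_0\in[0,1)$ and then falls, with $l_1(z_0)-l_1(z)\asymp|z-z_0|^\kappa$ for some $\kappa>0$. Then
\[
q_n^*(P)\asymp n^{-\kappa/(2\kappa+1)},\qquad
q_n(\widehat L;P)=O\big((\log n/n)^{\kappa/(2\kappa+1)}\big).
\]
\end{enumerate}
\end{corollary}

An interior peak with nonzero curvature gives $n^{-2/5}$. A peak at the left endpoint with nonzero slope gives $n^{-1/3}$. The next result shows that rates slower than root-$n$ are the rule.

\begin{corollary}[Informative instruments rule out root-$n$ inference]\label{c:dich}
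Consider the worst-case MIV model with policies that depend only on $X$. Let $P\in\mathcal P$ satisfy Assumption \ref{a:var}, and suppose that each $l_d(T)$ and $u_d(T)$ has no atoms given $X$. If $\beta_l=\beta_l^0$, then $q_n^*(P)=O(n^{-1/2})$. If $\beta_l>\beta_l^0$, then $\sqrt n\,q_n^*(P)\to\infty$.
\end{corollary}

\section{Conclusion}

With discrete covariates and a scalar instrument, the assumptions that bound a welfare gain are also enough for inference on it. One interval covers all policy comparisons in finite samples, and its loss relative to an oracle has the smallest possible order. The results concern orders of magnitude. The critical value $c_n$ comes from Hoeffding's inequality and a union bound, so it will be conservative when the outcome's variance is small relative to its range. I have not studied the interval numerically.

\appendix
\section{Proofs and Useful Lemmas}

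\subsection*{Proof of Theorem \ref{t:id} and Lemma \ref{l:omega}}

If the model holds, then $l_d\le\mu_d\le u_d$ a.s., and the welfare gain is $\beta(\mu)$. Conversely, given a compatible $\mu$, set
\[
Y_d=Y_{L,d}+\frac{\mu_d(T)-l_d(T)}{u_d(T)-l_d(T)}\,(Y_{U,d}-Y_{L,d}),
\]
with $0/0=0$. These potential outcomes reproduce the data, satisfy Assumption \ref{a:resp}, and have conditional means $\mu_d$.

By Helly's selection theorem, every sequence in $\M$ has a subsequence that converges pointwise to a member of $\M$. By dominated convergence, $\beta(\mu)$ and $\|e(\mu)\|$ converge along it. Hence all the extrema are attained. Applying this to minimizers with $\varepsilon\downarrow0$ gives $\omega(\varepsilon)\to0$. Finally, $\beta$ is linear and $\mu\mapsto\|e(\mu)\|$ is convex. The identified region is therefore an interval and $\omega$ is concave. Monotonicity of $\omega$ is immediate. \qed

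\subsection*{The oracle's weights}

Fix $P\in\mathcal P$ and measurable functions $0\le\tilde l_d\le\tilde u_d\le1$, with $\tilde u_0=\tilde l_1$ under MTR. Let
\[
\eta^2=\sum_d\big(\|l_d-\tilde l_d\|^2+\|u_d-\tilde u_d\|^2\big).
\]
Let $\tilde m(\mu)$ and $\tilde e(\mu)$ denote $E[m(W,\mu)|T]$ and $e(\mu)$ with these functions in place of $l_d,u_d$. Then $\|\tilde m(\mu)-E[m(W,\mu)|T]\|=\eta$ and $\|\tilde e(\mu)-e(\mu)\|\le\eta$.

\begin{lemma}\label{l:dual}
For each $R>\eta$ there is a function $g:\T\to[0,1]^4$ with $\|g\|\le R$ such that, for all $\mu\in\M$,
\begin{equation}\label{e:cert}
E[g(T)\cdot m(W,\mu)]\le(R-\eta)R\quad\Longrightarrow\quad\beta(\mu)\ge\beta_l-\omega(R+\eta).
\end{equation}
Either $g=0$, or $g=\tilde e(\mu^\circ)$, where $\mu^\circ$ minimizes
\begin{equation}\label{e:pen}
E\big[\theta(\mu_1-\mu_0)+|\tilde e(\mu)|^2/(2\lambda)\big]
\end{equation}
over $\M$ for some $\lambda>0$.
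\end{lemma}

\begin{proof}
Let $\mu^\circ$ minimize $\beta$ over $\{\mu\in\M:\|\tilde e(\mu)\|^2\le R^2\}$. It exists by Helly's theorem. Since $\|e(\mu^\circ)\|\le R+\eta$, we have $\beta(\mu^\circ)\ge\beta_l-\omega(R+\eta)$.

A compatible $\mu$ has $\|\tilde e(\mu)\|\le\eta<R$. A convex program with finite value, one convex inequality constraint and a strictly feasible point has a nonnegative Lagrange multiplier satisfying complementary slackness (Luenberger, 1969, Section 8.3). If the multiplier is zero, then $\mu^\circ$ minimizes $\beta$ over $\M$ and $g=0$ works. Otherwise $\mu^\circ$ minimizes \eqref{e:pen} for some $\lambda>0$, and $g=\tilde e(\mu^\circ)$ has norm $R$.

In this second case $g\cdot\tilde m(\mu^\circ)=|g|^2$. The derivative of \eqref{e:pen} at $\mu^\circ$ toward any $\mu\in\M$ is nonnegative, so
\[
\lambda\{\beta(\mu)-\beta(\mu^\circ)\}\ \ge\ R^2-E[g\cdot\tilde m(\mu)]\ \ge\ R^2-\eta R-E[g\cdot m(W,\mu)].
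\]
This proves \eqref{e:cert}.
\end{proof}

\begin{lemma}[Monotone weights]\label{l:shape}
Let $\mu$ minimize \eqref{e:pen} over $\M$. Let $I$ be a piece on which $\theta$ is constant and every $\tilde l_d,\tilde u_d$ is monotone. Then each coordinate of $\tilde e(\mu)$ is a.s.\ equal on $I$ to a monotone function with values in $[0,1]$.
\end{lemma}

\begin{proof}
Drop the tildes. Under IV, $\mu$ is constant on $I$ and the claim is immediate, so assume MIV. The problem keeps its form under the substitution
\[
z\mapsto-z,\qquad \mu_d\mapsto1-\mu_{1-d},\qquad (l_d,u_d)\mapsto(1-u_{1-d},\,1-l_{1-d}),
\]
which exchanges upper and lower violations. It therefore suffices to treat $(l_d-\mu_d)_+$. If $l_d$ is nonincreasing on $I$, so is $(l_d-\mu_d)_+$. Assume from now on that $l_d$ is nondecreasing on $I$.

For $j=0,1$, let $a_j=\inf_I\mu_j$ and $b_j=\sup_I\mu_j$. We may replace each $\mu_j$ on $I$ by a nondecreasing function with values in $[a_j,b_j]$, provided that $\mu_0\le\mu_1$ is preserved under MTR. If such a replacement never raises the integrand of \eqref{e:pen}, then by optimality it lowers the integrand only on a null set. The part of the integrand that involves $y=\mu_d$ is
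\[
\phi_d(y)=\sigma_dy+\frac{(l_d-y)_+^2+(y-u_d)_+^2}{2\lambda},\qquad\sigma_1=\theta,\quad\sigma_0=-\theta .
\]

\emph{Worst case.} If $\sigma_d\le0$, then $\phi_d$ is strictly decreasing for $y\le l_d$. Replacing $\mu_d$ by $\max\{\mu_d,\min\{l_d,b_d\}\}$ shows that $\mu_d\ge\min\{l_d,b_d\}$ a.s. Hence
\begin{equation}\label{e:s1}
(l_d-\mu_d)_+=(l_d-b_d)_+ .
\end{equation}
If $\sigma_d=1$, then $\phi_d$ is convex with unique minimizer $l_d-\lambda$. Its unique minimizer over $[a_d,b_d]$ is $\clip(l_d-\lambda;a_d,b_d)$, which is nondecreasing on $I$. So $\mu_d$ equals this function a.s., and
\begin{equation}\label{e:s2}
(l_d-\mu_d)_+=\big(l_d-\clip(l_d-\lambda;a_d,b_d)\big)_+ .
\end{equation}
The right sides of \eqref{e:s1} and \eqref{e:s2} are nondecreasing functions of $l_d$, as required.

\emph{MTR.} Now $l_0\le u_0=l_1\le u_1$, $a_0\le a_1$ and $b_0\le b_1$. For a nondecreasing $f\le\min\{l_1,b_0\}$, consider \emph{lifting to $f$}: replace both $\mu_j$ by $\max\{\mu_j,f\}$. This is allowed, increases no violation, and does not increase $\mu_1-\mu_0$. So it does not raise the integrand when $\theta\ge0$. There are four cases.

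(a) $d=1$, $\theta\le0$. Raising $\mu_1$ preserves the order, so the proof of \eqref{e:s1} applies.

(b) $d=0$, $\theta\ge0$. Lifting to $f=\min\{l_0,b_0\}$ strictly lowers the integrand where $\mu_0<f$. This gives \eqref{e:s1}.

(c) $d=0$, $\theta=-1$. Replace $\mu_0$ by $\nu=\clip(l_0-\lambda;a_0,b_0)$ and $\mu_1$ by $\max\{\mu_1,\nu\}$. Where $\mu_1$ changes, $\nu>\mu_1\ge a_0$, so $\nu\le l_0-\lambda\le l_1$ and $\phi_1$ falls. Also $\phi_0$ falls strictly wherever $\mu_0$ changes. This gives \eqref{e:s2}.

(d) $d=1$, $\theta=1$. Lifting to $\min\{l_1,b_0\}$ shows that $\mu_1\ge\min\{l_1,b_0\}$ a.s. With $\mu_0$ held fixed, the unique minimizer of $\phi_1$ over $[\max\{a_1,\mu_0\},b_1]$ is
\[
\max\{\clip(l_1-\lambda;a_1,b_1),\ \mu_0\}.
\]
This is nondecreasing, so it equals $\mu_1$ a.s. Where $l_1\le b_0$, the violation is zero. Where $l_1>b_0$, we have $\mu_1\ge b_0\ge\mu_0$, and so $\mu_1=\clip(l_1-\lambda;\max\{a_1,b_0\},b_1)$. In both regions \eqref{e:s2} holds with $\max\{a_1,b_0\}$ in place of $a_1$.
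\end{proof}

\subsection*{Probability bounds}

\begin{lemma}\label{l:noise}
Let $\xi_1,\dots,\xi_N$, $N\le n$, be independent with mean zero, each supported in an interval of length one. With probability at least $1-2ne^{-t^2/2}$, we have $\sum_ig_i\xi_i\le t|g|$ for all $g_1\ge\dots\ge g_N\ge0$.
\end{lemma}

\begin{proof}
Split the indices into blocks $2^b\le i<2^{b+1}$, $b=0,\dots,B-1$, where $2^B\le2n$. Let $M_b\ge0$ be the largest partial sum within block $b$, counting the empty sum. Summation by parts and the Cauchy--Schwarz inequality give
\[
\sum_ig_i\xi_i\le\sum_bg_{2^b}M_b\le\Big(\sum_b2^{b-1}g_{2^b}^2\Big)^{1/2}\Gamma^{1/2}\le|g|\,\Gamma^{1/2},
\qquad \Gamma=\sum_b\frac{2M_b^2}{2^b}.
\]
The maximal form of Hoeffding's inequality gives $\Pr(2M_b^2/2^b>s)\le e^{-s}$. The blocks are independent, so $Ee^{\Gamma/2}\le2^B$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:design}
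With probability at least $1-\alpha/2$, for all $\theta$ and all $\mu\in\M$,
\[
|(E_n-E)[\theta(\mu_1-\mu_0)]|\le2c_n\sqrt{r(\theta)/n}.
\]
\end{lemma}

\begin{proof}
Write $\theta(\mu_1-\mu_0)=\int_0^1\theta\,(1\{\mu_1>t\}-1\{\mu_0>t\})\,dt$. Each integrand is a sum of at most $r=r(\theta)$ signed indicators of disjoint pieces. Order $\T$ lexicographically and use a quantile transformation. It then suffices to treat uniform observations on $(0,1]$ and sums $f$ of at most $r$ signed indicators of disjoint intervals. This class is closed under negation. The claim is trivial if $r=0$ or $r>n$.

Let $f^+$ equal the supremum of $f$ on each cell $((i-1)/n,i/n]$. Then $f\le f^+$ and $E(f^+-f)\le2r/n$. The function $f^+$ has the same form as $f$, with endpoints on the grid, so there are at most $(8n^2)^r$ possibilities. By Hoeffding's inequality, each satisfies $(E_n-E)f^+\le c_n\sqrt{r/n}$ except with probability $e^{-rc_n^2/2}=(\alpha/32n^2)^r$. The total failure probability is at most $\sum_{r\ge1}(\alpha/4)^r\le\alpha/2$. Finally, $2r/n\le c_n\sqrt{r/n}$ because $c_n\ge2$.
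\end{proof}

\begin{lemma}\label{l:fixed}
Fix $\theta$ and a function $g:\T\to[0,1]^4$ with $\|g\|\le R$. With probability at least $\gamma$, we have $(E_n|g|^2)^{1/2}\le CR$ and, for all $\mu\in\M$,
\[
|(E_n-E)[g\cdot m(W,\mu)]|\le CR\sqrt{J/n},\qquad|(E_n-E)[\theta(\mu_1-\mu_0)]|\le C\sqrt{J/n}.
\]
\end{lemma}

\begin{proof}
Let $f$ be a fixed bounded function of $T$. Integrating over the level sets of $\mu_d$ gives
\[
\sup_{\mu\in\M}|(E_n-E)[f\mu_d]|\le\sum_{x=1}^J\sup_H|(E_n-E)[f\,1\{X=x,Z\in H\}]|,
\]
where $H$ ranges over upper half-lines, including $\mathbb R$. After symmetrization and conditioning on the data, each supremum is bounded by the largest absolute partial sum of independent centered variables. By Doob's inequality, the $L^2$ norm of the right side is at most
\[
4n^{-1/2}\sum_x\|f\,1\{X=x\}\|\le4\|f\|\sqrt{J/n}.
\]
Apply this to $f=\theta$ and to each coordinate of $g$. The part of $g\cdot m$ that does not involve $\mu$ has variance at most $4R^2$, and $E[E_n|g|^2]\le R^2$. Markov's inequality gives the claim.
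\end{proof}

\begin{lemma}\label{l:test}
Let $Q$ and finitely many $P_S$ belong to $\mathcal P$, with $\beta_l(P_S)\ge\beta_l(Q)+\Delta$. Suppose that the average of the $P_S^n$ is at total variation distance less than $\gamma-\alpha$ from $Q^n$. Then every valid $L$ has $q_n(L;P_S)\ge\Delta$ for some $S$.
\end{lemma}

\begin{proof}
Validity gives $Q^n\{L>\beta_l(Q)\}\le\alpha$. So $P_S^n\{L>\beta_l(Q)\}<\gamma$ for some $S$. For $t<\Delta$, this event contains $\{L\ge\beta_l(P_S)-t\}$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:oracle}}

\emph{Upper bound.} Apply Lemma \ref{l:dual} with $\eta=0$ and $R=C_1\sqrt{J/n}$, where $C_1$ is chosen below. Let $\M_g$ be the set of $\mu\in\M$ with
\[
E_n[g\cdot m(W,\mu)]\le C_0\big(E_n|g|^2/n\big)^{1/2},
\]
and put $L=\inf_{\M_g}E_n[\theta(\mu_1-\mu_0)]-C_0/\sqrt n$.

Under any $Q\in\mathcal P$, consider a compatible $\mu$ that attains $\beta_l(Q)$. Given the $T_i$, the statistic $E_n[g\cdot m]$ has nonpositive mean and variance at most $4E_n|g|^2/n$. Also $E_n[\theta(\mu_1-\mu_0)]$ has mean $\beta_l(Q)$ and variance at most $1/n$. By Chebyshev's inequality, $L$ is valid for a suitable $C_0$ depending on $\alpha$.

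Under $P$, on the event of Lemma \ref{l:fixed}, every $\mu\in\M_g$ has $E[g\cdot m(W,\mu)]\le CR\sqrt{J/n}$, with $C$ independent of $C_1$. This is at most $R^2$ if $C_1\ge C$. Then \eqref{e:cert} gives $L\ge\beta_l-\omega(R)-C\sqrt{J/n}$.

\emph{Lower bound.} Let $\mu$ attain the minimum that defines $\omega(\varepsilon)$, and put $p=E[V|T]$. I first find a measurable shift $s(T)$, with $|s|\le C|e(\mu)|$, such that the conditional mean $p+s$ satisfies the four inequalities at $\mu$.

In the worst case, put $p_4=1-p_1-p_2-p_3$. The inequalities read
\[
p_1\le\mu_1,\qquad p_2\le1-\mu_1,\qquad p_3\le\mu_0,\qquad p_4\le1-\mu_0 .
\]
The left sides sum to one and the right sides sum to two. So we can remove each excess and distribute the total in proportion to the slack in the other inequalities. Under MTR, $(l_0,l_1,u_1)=(p_3,\,p_1+p_3,\,1-p_2)$ is an invertible affine function of $p$. Move this triple to
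\[
\big(\min\{l_0,\mu_0\},\ \clip(l_1;\mu_0,\mu_1),\ \max\{u_1,\mu_1\}\big).
\]
Both constructions give the required $s$.

Let $Q$ have the same law of $T$ as $P$, and let $\Sigma=\operatorname{Var}(V|T)$. Where $|s|\le v/2$, multiply the conditional law of $(Y,D)$ by $1+s'\Sigma^{-1}(V-p)$. This is a probability density because $|V-p|\le\sqrt2$. It moves the mean of $V$ to $p+s$, and its chi-squared divergence is at most $|s|^2/v$. Where $|s|>v/2$, let $D=1$ and let $Y$ be Bernoulli with mean $\mu_1$. There the conditional squared Hellinger distance is at most $2\le8|s|^2/v^2$.

In both regions $\mu$ satisfies the inequalities under $Q$. Thus $Q\in\mathcal P$ and $\beta_l(Q)\le\beta_l(P)-\omega(\varepsilon)$. The squared Hellinger distance between $P$ and $Q$ is at most $C\varepsilon^2/v^2$, so the total variation distance between $P^n$ and $Q^n$ is at most $C\sqrt n\,\varepsilon/v$. Take $\varepsilon=cv/\sqrt n$ and apply Lemma \ref{l:test}. \qed

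\subsection*{Proof of Theorem \ref{t:main}}

(i) Condition on the $T_i$. The errors $m_j(W_i,\mu)-E[m_j(W_i,\mu)|T_i]$ do not depend on $\mu$. They are independent over $i$, and each lies in an interval of length one. Apply Lemma \ref{l:noise} with $t=c_n$ to each of the four moments, $n$ starting indices and two directions. This covers all of $\mathcal G_n$, with failure probability at most $16n^2e^{-c_n^2/2}=\alpha/2$. A compatible $\mu$ has nonpositive conditional moments, so outside this event $\widehat\M$ contains every compatible $\mu$ for which those inequalities hold at the sample points. A single null set suffices for all $\theta$: the admissible $\mu_d$ between the a.s.\ smallest and largest compatible functions satisfy the inequalities wherever these two do, and clipping a compatible $\mu_d$ between them changes it only on a null set. Combining this with Lemma \ref{l:design} proves (i).

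(ii) Choose a partition and functions in \eqref{e:rho} with $k\log n+n\eta^2\le2\rho_n^2$. Note that $J\le k$ and $r(\theta)\le k$. Apply Lemma \ref{l:dual} with
\[
R=\eta+C_1c_n\sqrt{k/n}.
\]
By Lemma \ref{l:shape}, we may take each coordinate $g_j$ to be monotone on each piece $I$. The vector $\big(g_j(T_i)1\{T_i\in I\}\big)_{i\le n}$ then belongs to $\mathcal G_n$. Sum the $4k$ corresponding constraints and use the Cauchy--Schwarz inequality. Every $\mu\in\widehat\M$ satisfies
\[
E_n[g\cdot m(W,\mu)]\le2c_n\sqrt{k/n}\,\big(E_n|g|^2\big)^{1/2}.
\]
On the event of Lemma \ref{l:fixed}, it follows that $E[g\cdot m(W,\mu)]\le Cc_n\sqrt{k/n}\,R$, with $C$ independent of $C_1$. For $C_1\ge C$ this is at most $(R-\eta)R$. By \eqref{e:cert},
\[
\widehat L\ge\beta_l-\omega\big(2\eta+C_1c_n\sqrt{k/n}\big)-C\sqrt{J/n}-2c_n\sqrt{k/n}.
\]
Since $c_n^2\le C\log n$, this is the stated bound.

For the limit, take $\tilde l_d,\tilde u_d$ to be conditional means on finite partitions into pieces that refine a partition for $\theta$ and increase to the Borel $\sigma$-field. They obey the required order relations, and $\eta\to0$ by martingale convergence. Hence $\rho_n^2/n\to0$, and Lemma \ref{l:omega} applies.

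(iii) Concavity gives $\omega(a\varepsilon)\le a\,\omega(\varepsilon)$ for $a\ge1$. With (ii) and Theorem \ref{t:oracle}, this proves the first inequality. For the second, let $c_0$ be the constant in the lower bound of Theorem \ref{t:oracle}. If $n'\le cv^2n/\rho_n^2$ with $c$ small, then $\omega(C\rho_n/\sqrt n)\le\omega(c_0v/\sqrt{n'})\le q_{n'}^*(P)$. \qed

\subsection*{Proof of Theorem \ref{t:price}}

Under $Q$, let $Z$ be uniform on $[0,1]$, and let $(Y,D)$ be uniform on $\{0,1\}^2$ and independent of $Z$. Let $a$ and $b$ be the constant values of $l_1$ and $u_0$. Then $\beta_l(Q)=a-b$.

Put $t=1/16$, $h=\log n/n$ and $G=\lceil n^{2/5}\rceil$. Divide $[0,\bar z]$, where $\bar z=kGh$, into $k$ groups of $G$ bins of length $h$. Uniformly in $k\le n^{1/3}$, we have $\bar z\sqrt{k\log n}\to0$. Let $S$ contain one bin from each group. Obtain $P_S$ by moving conditional probability $t$ from $(Y,D)=(0,1)$ to $(1,1)$ on those bins. All four conditional probabilities remain at least $3/16$, so Assumption \ref{a:var} holds with $v=1/32$.

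The constant pair $(a+t,b)$ is compatible with $P_S$ in each of the four models. Hence $\beta_l(P_S)\le a+t-b$. Now let $\mu\in\M$ have $\|e(\mu)\|\le\varepsilon$ under $P_S$. The average of $\mu_1$ over the selected bins is at least $a+t-\varepsilon/\sqrt{kh}$, and $\mu_1(z)$ is at least this average for $z>\bar z$. Also $E\mu_0\le Eu_0+\varepsilon\le b+\bar z+\varepsilon$. Therefore
\[
\beta(\mu)\ge a+t-b-\varepsilon/\sqrt{kh}-\varepsilon-2\bar z .
\]
Taking $\varepsilon=0$ gives $\beta_l(P_S)\ge\beta_l(Q)+t/2$ for large $n$. The same display gives $\omega(\varepsilon)\le\varepsilon/\sqrt{kh}+\varepsilon+2\bar z$. By Theorem \ref{t:oracle},
\begin{equation}\label{e:orc}
q_n^*(P_S)+n^{-1/2}\le C/\sqrt{k\log n}.
\end{equation}

Let $S,S'$ be independent and uniform. The number $N$ of bins they share is binomial with parameters $(k,1/G)$. The chi-squared divergence of the average of the $P_S^n$ from $Q^n$ satisfies
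\[
1+\chi^2=E(1+8t^2hN)^n\le E\,n^{N/32}\le\exp\big(kn^{1/32}/G\big)\to1 .
\]
Lemma \ref{l:test} gives $q_n(L;P_S)\ge t/2$ for some $S$. Together with \eqref{e:orc}, this proves the theorem. \qed

\subsection*{Proof of Theorem \ref{t:limits}}

(i) Draw $N$ observations from $P$, and let $Q_N$ be their empirical distribution. Their covariates are a.s.\ distinct, so under $Q_N$ the instrument is a function of $X$ and Assumption \ref{a:inst} imposes nothing. Thus $Q_N\in\mathcal P$ and $\beta_l(Q_N)=\beta_l^0(Q_N)$, which tends in probability to $\beta_l^0(P)$ as $N\to\infty$.

Now draw $n$ observations from $Q_N$. By validity, $L\le\beta_l^0(Q_N)$ with probability at least $1-\alpha$. With probability at least $1-n^2/N$ no index is drawn twice, and given this event the sample has law $P^n$. Letting $N\to\infty$ gives $P^n\{L\le\beta_l^0(P)+\varepsilon\}\ge1-\alpha$ for every $\varepsilon>0$. Let $\varepsilon\downarrow0$.

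(ii) Put $k=\lceil n^{1/7}\rceil$, $M=k^2$, $t=1/(32M)$ and $h=c_1M^3/n$, with $c_1$ a small constant. Let $Z_1$ be uniform on $\{1,\dots,M\}$. Let $Z_2$ be binary and independent of $Z_1$, with $\Pr(Z_2=0)=h$. Split $\{1,\dots,M\}$ into $k$ groups of size $k$, and let $S$ contain one element of each. Under $P_S$, let $Y$ be binary, with conditional probabilities
\[
p_1=\tfrac14+tZ_1+t\,1\{Z_1\in S,\,Z_2=0\},\qquad p_2=\tfrac12-p_1,\qquad p_3=p_4=\tfrac14,
\]
in the notation of the proof of Theorem \ref{t:oracle}. Let $Q$ correspond to $S=\emptyset$. All four probabilities are at least $3/16$. The regressions $l_1=p_1$ and $u_1=p_1+1/2$ are nondecreasing in $z_1$ and nonincreasing in $z_2$, while $l_0$ and $u_0$ are constant.

The lower bound under $P_S$ is attained at $\mu_1=1/4+tz_1+t\,1\{z_1\in S\}$ and $\mu_0=3/4$. Hence
\[
\beta_l(P_S)-\beta_l(Q)=tk/M\ge cn^{-3/7}.
\]
With $N=|S\cap S'|$ binomial with parameters $(k,1/k)$, the mixture satisfies
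\[
1+\chi^2\le E(1+10t^2hN/M)^n\le Ee^{c_1N}\le\exp(e^{c_1}-1).
\]
For small $c_1$, Lemma \ref{l:test} gives the lower bound on $q_n(L;P_S)$ for some $S$.

It remains to bound $q_n^*(P_S)$. For each observation with $Z=(j,1)$ and $j\in S$, replace $Y_{L,1}$ by its sample average at $Z=(j,0)$, or by zero if that cell is empty. The sample mean of the modified $Y_{L,1}-Y_{U,0}$ has the form
\[
A=\sum_ia_iY_{L,1,i}-E_nY_{U,0},
\]
where the $a_i$ depend only on the instruments. Under any distribution in the model and any compatible $\mu$, the conditional mean of $A$ given the instruments is at most $E_n(\mu_1-\mu_0)$. Its conditional standard deviation is at most $|a|+n^{-1/2}$. By Chebyshev's inequality, $A-C(|a|+n^{-1/2})$ is valid.

Under $P_S$, every cell has expected count at least $c_1M^2$ for large $n$. With probability tending to one, all counts are within a factor of two of their means. On that event the conditional mean of $A$ equals $E_n(\mu_1-\mu_0)$ at the minimizer above, and
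\[
|a|^2\le\frac1n+\frac{Ck}{M^4}\le\frac Cn .
\]
Chebyshev's inequality gives $q_n^*(P_S)\le Cn^{-1/2}$. \qed

\subsection*{Proof of Corollary \ref{c:policy}}

Intersect the event in Theorem \ref{t:main}(i) with the event of probability at least $\gamma$ from the proof of part (ii) for $\theta=\delta-\delta^*$. Then use the definition of $\hat\delta$, and absorb $1/n$ into the last term. \qed

\subsection*{Proof of Corollary \ref{c:rates}}

(i) For $\mu\in\M$, the functions $\clip(\mu_d;l_d,u_d)$ form a compatible pair. Passing to this pair changes $\beta$ by at most $\sqrt2\,\|e(\mu)\|$. Since $\rho_n^2=O(\log n)$, Theorem \ref{t:main} gives the rate.

(ii) The lower bound is attained at $\mu_1^*(z)=l_1(\min\{z,z_0\})$ and $\mu_0^*=u_0$. Capping $\mu_1^*$ at $l_1(z_0)-t$ lowers $\beta$ by at least $(1-z_0)t$. The squared norm of the resulting violation is $O(t^{2+1/\kappa})$. So for small $\varepsilon$, $\omega(\varepsilon)$ is at least a constant times $\varepsilon^{2\kappa/(2\kappa+1)}$.

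Conversely, suppose that $\|e(\mu)\|\le\varepsilon$. Averaging over $[z_0,z_0+h]$ shows that
\[
\mu_1(z)\ge l_1(z_0)-O(h^\kappa)-\varepsilon/\sqrt h\qquad\text{for }z\ge z_0+h.
\]
On $[0,z_0+h]$, the integral of $\mu_1^*-\mu_1$ is at most $\varepsilon+O(h^\kappa)$. Also $E\mu_0\le Eu_0+\varepsilon$. Taking $h=\varepsilon^{2/(2\kappa+1)}$ gives $\omega(\varepsilon)\asymp\varepsilon^{2\kappa/(2\kappa+1)}$. Apply Theorems \ref{t:oracle} and \ref{t:main}. \qed

\subsection*{Proof of Corollary \ref{c:dich}}

The sample analog of $\beta_l^0$, less $C/\sqrt n$, is valid. This proves the first claim.

For the second, suppose that $\sqrt n\,q_n^*(P)$ is bounded along a subsequence. By Theorem \ref{t:oracle} and concavity, there is a finite $K$ with $\omega(\varepsilon)\le K\varepsilon$ for all $\varepsilon$. Let $\mu$ attain $\beta_l$. Fix a covariate cell of positive probability in which $\mu_d$ has coefficient $+1$ in $\beta$, and let $A$ be the indicator of that cell. I show that $\mu_d=l_d$ a.s.\ there.

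Let $\varphi\ge0$ be Lipschitz on $[0,1]$, with $\varphi(0)=0$. For small $t>0$, replacing $\mu_d$ by $\mu_d-t\varphi(\mu_d)$ in the cell keeps $\mu$ in $\M$ and lowers $\beta$ by $tE[A\varphi(\mu_d)]$. The only violation is $A\,(l_d-\mu_d+t\varphi(\mu_d))_+$. Divide by $t$ and let $t\downarrow0$. Dominated convergence gives
\[
E[A\varphi(\mu_d)]\le K\,\big\|A\varphi(\mu_d)1\{l_d=\mu_d\}\big\| .
\]
Since $\mu_d\ge l_d>0$ a.s., approximation in $L^2$ extends this inequality to all bounded Borel $\varphi\ge0$.

Take $\varphi$ to be the indicator of a point. The right side vanishes because $l_d$ has no atoms, so $\mu_d$ has no atoms in the cell. The countably many intervals on which $\mu_d$ is constant are therefore null, and $Z$ is a.s.\ a Borel function of $\mu_d$ in the cell. We may thus take $\varphi(\mu_d)=1\{l_d<\mu_d\}$, which gives $\mu_d=l_d$ a.s.\ in the cell.

By symmetry, $\mu_d=u_d$ a.s.\ wherever its coefficient is $-1$. Hence $\beta_l=\beta_l^0$, which proves the second claim by contraposition. \qed

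\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81.

Armstrong, T. B. (2015). Asymptotically exact inference in conditional moment inequality models. \emph{Journal of Econometrics} 186.

Armstrong, T. B. and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics} 194.

Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics} 14.

Byambadalai, U. (2022). Identification and inference for welfare gains without unconfoundedness. arXiv:2207.04314.

Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. \emph{Annals of Statistics} 32.

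Cai, T. T., M. G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics} 41.

Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81.

Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.

D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9.

Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kasy, M. (2016). Partial identification, distributional preferences, and the welfare ranking of policies. \emph{Review of Economics and Statistics} 98.

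Kreider, B. and J. V. Pepper (2007). Disability and employment: reevaluating the evidence in light of reporting errors. \emph{Journal of the American Statistical Association} 102.

Laff\'ers, L. (2019). Bounding average treatment effects using linear programming. \emph{Empirical Economics} 57.

Levis, A. W., M. Bonvini, Z. Zeng, L. Keele and E. H. Kennedy (2023). Covariate-assisted bounds on causal effects with instrumental variables. arXiv:2301.12106.

Luenberger, D. G. (1969). \emph{Optimization by Vector Space Methods}. Wiley.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review} 80.

Manski, C. F. (1997). Monotone treatment response. \emph{Econometrica} 65.

Manski, C. F. and J. V. Pepper (2000). Monotone instrumental variables: with an application to the returns to schooling. \emph{Econometrica} 68.

Manski, C. F. and J. V. Pepper (2009). More on monotone instrumental variables. \emph{Econometrics Journal} 12.

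Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16.

Semenova, V. (2023). Aggregated intersection bounds and aggregated minimax values. arXiv:2303.00982.

Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48.

Whitehouse, J., Q. Chen, M. Austern and V. Syrgkanis (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. \emph{Annals of Statistics} 30.

\endgroup
\end{document}
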